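\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\mmse}{\mathsf{mmse}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\LN}{L_{\mathcal N}}
\newcommand{\DN}{D_{\mathcal N,0}}
\newcommand{\RC}{R_X^{\mathrm{CEO}}}
\newcommand{\RR}{R_X^{\mathrm{R}}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\im}{\mathbf{i}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{The Worst-Case Rate Loss in the AWGN CEO Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the AWGN CEO problem, $M$ encoders observe a source in independent Gaussian noises of equal variance, and a decoder must attain mean-square error $D$. The rate loss is the extra sum rate needed because the encoders cannot cooperate. We study its supremum over all sources, with the source and noise variances fixed and $D$ above the least distortion attainable for a Gaussian source. Let $\LN(D)$ be the loss of the Gaussian source. We show that every source loses at most $\frac{M}{M-1}\LN(D)+O(D\log\frac1D)$ as $D\to0$, uniformly in $M\ge2$. For $D=\beta M^{-\alpha}$ with $0<\alpha<1$ and $M\to\infty$, we prove a matching converse: the worst-case loss is $\frac{M}{M-1}\LN(D)+D^{1+o(1)}$. In this regime the Gaussian source is therefore not the worst. We also show that the worst-case loss is $\LN(D)+o(1)$, uniformly in $M$, as $D$ approaches the least Gaussian distortion.
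\end{abstract}

\section{Introduction and Motivation}

The CEO problem of Berger, Zhang and Viswanathan \cite{bzv} asks for the rate at which separate agents must describe noisy observations of a source. For a Gaussian source in Gaussian noise under squared error, the answer is known \cite{oohama,ptr}. So is the \emph{rate loss} with respect to cooperating agents; see also \cite{kostina}.

For other sources in Gaussian noise, Eswaran and Gastpar bounded the loss from above and below \cite{eg05,dg,eg19}. Atalik, K\"ose and Gastpar \cite{akg,akg2} gave an upper bound that is exact for Gaussian sources. The underlying rate-distortion bounds are surveyed in \cite{gs}. For a non-Gaussian source, these results leave a gap that does not vanish at small distortion, and \cite{akg} closes by asking for tight bounds on the worst-case loss. This paper takes up that question.

\subsection{Contribution and Outline}
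Let $L^*(D)$ be the supremum of the rate loss over sources of a given variance. Section~\ref{sec:gauss} recalls the Gaussian loss $\LN(D)$ and the least Gaussian distortion $\DN$. We work with $D>\DN$ throughout, and the source and noise variances are fixed in all limits.
\begin{itemize}
\item Section~\ref{sec:remote} bounds the suboptimality of an additive Gaussian test channel by the square root of a relative Fisher information.
\item Section~\ref{sec:bounds} replaces the source-dependent terms of \cite[Thm.~3]{akg} by an explicit term of order $D\log\frac1D$. It shows that this order is optimal up to a factor $D^{o(1)}$ when $D=\beta M^{-\alpha}$, $0<\alpha<1$. It also shows that $L^*(D)-\LN(D)\to0$ as $D-\DN\to0$.
\item Section~\ref{sec:asymp} evaluates the bounds in the three regimes of \cite{akg}. In two of them this determines $L^*(D)$ up to an additive $o(1)$. At fixed $D$ a gap of at most half a bit remains as $M\to\infty$.
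\item Section~\ref{sec:comp} compares the results with earlier bounds.
\end{itemize}

\subsection{Notation}
Logarithms are natural. The i.i.d.\ source $X$ has mean zero and variance $P=\sigma_X^2\in(0,\infty)$. It need not have a density. Agent $i\in\{1,\dots,M\}$, $M\ge2$, observes $Y_i=X+W_i$, where the $W_i\sim\mathcal N(0,\sigma_W^2)$ are independent of each other and of $X$. Put
\[
\nu=\frac{\sigma_W^2}{M},\qquad Y=\frac1M\sum_iY_i,\qquad V=\E[X|Y],\qquad D_0=\mmse(X|Y).
\]
The least sum rate of separate encoders at mean-square error $D$ is $\RC(D)$, as defined in \cite{eg19}. Cooperating encoders need $\RR(D)=\inf I(Y;\hat X)$, the infimum being over Markov chains $X-Y-\hat X$ with $\E(X-\hat X)^2\le D$. The rate loss is
\[
L(D)=\RC(D)-\RR(D).
\]
We write $h$, $N$ and $J$ for differential entropy, entropy power and Fisher information, and $\tilde J(U)=J(U)-1/\Var(U)$. The density of $\mathcal N(0,v)$ is $\phi_v$, and $Z$ denotes an independent standard normal variable.

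\subsection{Estimation in Gaussian Noise}
Let $X_t=X+\sqrt tZ$, $m(t)=\mmse(X|X_t)$ and $m_{\mathcal N}(t)=Pt/(P+t)$. Brown's identity $m(t)=t-t^2J(X_t)$ and the derivative formula of \cite{gwsv} give
\begin{equation}\label{eq:mmse}
m_{\mathcal N}(t)-m(t)=t^2\tilde J(X_t),\qquad m'(t)=\E\big[(\Var(X|X_t)/t)^2\big].
\end{equation}
Since $\Var(X|X_t)/t\le\E[Z^2|X_t]$, Jensen's inequality yields
\begin{equation}\label{eq:mom}
m'(t)\le3,\qquad \E\big[(\Var(X|X_t)/t)^4\big]\le105 .
\end{equation}
For $\gamma=\mathcal N(0,1)$ and the quadratic Wasserstein distance $\mathsf W_2$, the inequalities of Talagrand \cite{tal} and Gross \cite{gross} state that
\begin{equation}\label{eq:tal}
\mathsf W_2(\mu,\gamma)^2\le2\,\KL(\mu\|\gamma)\le\int\Big[\Big(\log\frac{d\mu}{d\gamma}\Big)'\Big]^2d\mu .
\end{equation}

\section{Rate Loss for the Gaussian Input}\label{sec:gauss}
For a Gaussian source the least distortion is $\DN=P\nu/(P+\nu)$. For $\DN<D<P$, define
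\[
s=\frac1D-\frac1P,\qquad F(y)=\frac M2\log\frac1{1-\nu y}.
\]
The function $F$ is convex, with $F'\ge\sigma_W^2/2$ on $[0,1/\nu)$. The Gaussian loss is \cite{oohama,ptr,akg}
\[
\LN(D)=\frac{M-1}{2}\log\frac1{1-\nu s},\qquad\text{so that}\qquad F(s)=\frac M{M-1}\LN(D).
\]
For sources of finite differential entropy and $\DN<D<D_0+N(V)$, the bound of \cite[Thm.~3]{akg} reads
\begin{equation}\label{eq:akg}
L(D)\le\frac M{M-1}\LN(D)+\frac12\log\frac{P}{N(V)}-\frac12\log\frac D{D-D_0}.
\end{equation}

\section{Main Results}

\subsection{Lower Bounds for Cooperating Encoders}\label{sec:remote}
The following lemma takes the place of the Shannon lower bound. Its first part is Zamir's argument \cite{zamir}. Its second part starts from a variational bound of the kind in \cite[Ch.~4]{berger71}.

\begin{lemma}\label{lem:add}
Let $S$ have mean zero and finite variance, let $T$ be jointly distributed with $S$, and let $U=S+\sqrt qZ$, $q>0$. Put $d=\mmse(S|T)$ and $\kappa=(q+d)/\Var(U)\le1$. Then
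\begin{align}
I(S;U)-I(S;T)&\le\tfrac12\log(1+d/q),\label{eq:a}\\
I(S;U)-I(S;T)&\le\frac{d-q}{2q}+9\sqrt{(q+d)\tilde J(U)}+\kappa\Big(2+\frac14\log\frac1\kappa\Big).\label{eq:b}
\end{align}
\end{lemma}

\begin{proof}
The left side is at most $I(S;U|T)$, which gives \eqref{eq:a}.

For \eqref{eq:b}, scale so that $\Var(U)=1$, and write $\tilde J=\tilde J(U)$. Let $p$ be the density of $U$, let $f(u)=\log p(u)+u^2/2$, and let $\hat S=\E[S|T]$. For each $y$, the measure $P_S(dx)\phi_q(x-y)/p(y)$ has mass one. Hence
\[
I(S;T)\ge\E\log\frac{\phi_q(S-\hat S)}{p(\hat S)},\qquad\text{while}\qquad I(S;U)=\E\log\frac{\phi_q(S-U)}{p(U)} .
\]
The expectations are finite because $|\log p(u)|=O(1+u^2)$. With $\xi=|\hat S-U|$ we have $\E\xi^2=\E U^2-\E\hat S^2=\kappa$. Therefore
\begin{equation}\label{eq:dual}
I(S;U)-I(S;T)\le\frac{d-q}{2q}+\frac\kappa2+\E[f(\hat S)-f(U)].
\end{equation}

Let $w=\sqrt p\,f'/2$, so that $\|w\|_2^2=\tilde J/4$. Let $w^*(x)$ be the supremum of the averages of $|w|$ over intervals with endpoint $x$. Each one-sided Hardy--Littlewood maximal operator has $L^2$ norm at most $2$ \cite{hl}, so $\|w^*\|_2^2\le2\tilde J$. Integrating $(e^{f/2})'(u)=w(u)e^{u^2/4}$ from $U$ to $\hat S$ gives
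\[
e^{(f(\hat S)-f(U))/2}\le1+Ae^B,\qquad A=\frac{\xi\,w^*(U)}{\sqrt{p(U)}},\qquad B=\frac{|U|\xi}2+\frac{\xi^2}4 .
\]
Thus $f(\hat S)-f(U)\le2eA+2(B-1)_+$. By Cauchy--Schwarz, $\E A\le\sqrt{2\kappa\tilde J}$.

For $K\ge0$, the inequality $K\xi/2-1\le K^2\xi^2/16$ gives
\[
2(B-1)_+\le\Big(\frac{K^2}8+\frac12\Big)\xi^2+\xi\,(|U|-K)_+ .
\]
By \eqref{eq:tal}, the $L^2$ norm of $(|U|-K)_+$ exceeds that of $(|Z|-K)_+$ by at most $\sqrt{\tilde J}$. The latter norm is at most $e^{-K^2/4}$. Taking $K^2=2\log(1/\kappa)$, we obtain
\[
\E[f(\hat S)-f(U)]\le(2\sqrt2\,e+1)\sqrt{\kappa\tilde J}+\kappa\Big(\frac32+\frac14\log\frac1\kappa\Big).
\]
Insert this in \eqref{eq:dual} and use $2\sqrt2\,e+1<9$.
\end{proof}

\subsection{Worst-Case Rate-Loss Bounds}\label{sec:bounds}
Fix $\DN<D<P$. The function $m$ is continuous, with $m(1/s)\le D$ and $m(\infty)=P$. Hence there is $t\ge1/s>\nu$ with $m(t)=D$. Put $q=t-\nu$ and realize $X_t$ as $Y+\sqrt qZ$.

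Let each agent's test channel add independent $\mathcal N(0,Mq)$ noise, and let the decoder use the conditional mean. The Berger--Tung scheme \cite{bt}, extended to real alphabets by the usual quantization, attains distortion $D$ at a sum rate equal to the mutual information across the test channels. That is,
\begin{equation}\label{eq:bt}
\RC(D)\le I(X;X_t)+F(1/t)=I(Y;X_t)+\frac{M-1}MF(1/t).
\end{equation}
If the additive test channel is far from optimal, Lemma~\ref{lem:add} forces $\tilde J(X_t)$ to be large. Then $t$ exceeds $1/s$, and the saving in $F$ pays for the suboptimality.

\subsubsection{Upper Bound for Every Source}
\begin{theorem}\label{thm:up}
For every source of variance $\sigma_X^2$, every $M\ge2$ and $\DN<D<\sigma_X^2$,
\[
L(D)\le\frac M{M-1}\LN(D)+\varepsilon(D),
\]
where
\[
\varepsilon(D)=\min\Big\{\frac12\log\Big(2-\frac D{\sigma_X^2}\Big),\ \frac{81D}{\sigma_W^2}+\frac D{\sigma_X^2}\Big(7+\log\frac{\sigma_X^2}D\Big)\Big\}.
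\]
\end{theorem}

\begin{proof}
Let $g=s-1/t\ge0$. Let $G$ be the supremum of $I(X;X_t)-I(X;\hat X)$ over $\hat X$ with distortion at most $D$. By \eqref{eq:bt} and data processing,
\[
L(D)-F(s)\le G-\sigma_W^2g/2 .
\]
We apply Lemma~\ref{lem:add} with $S=X$, $T=\hat X$ and noise variance $t$, noting that $d\le D\le t$. Inequality \eqref{eq:a} gives $G\le\frac12\log(1+Ds)$, which is the first entry of the minimum. If $D>P/7$, that entry is the smaller one, so assume $D\le P/7$.

If $t>3D$, then $G\le1/6$ and $g\ge1/(2D)$. Hence
\[
L(D)-F(s)\le\frac16-\frac{\sigma_W^2}{4D}\le\frac{81D}{\sigma_W^2}.
\]

If $t\le3D$, then $\kappa\le4D/P<1$. Since $1/m_{\mathcal N}(t)=1/D-g$, identity \eqref{eq:mmse} gives $t^2\tilde J(X_t)=gD\,m_{\mathcal N}(t)\le gDt$. The last term of \eqref{eq:b} increases with $\kappa$ on $(0,1]$, so
\[
G\le9\sqrt{2gD}+\frac DP\Big(7+\log\frac PD\Big).
\]
Finally, $9\sqrt{2gD}-\sigma_W^2g/2\le81D/\sigma_W^2$ for all $g\ge0$.
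\end{proof}

\subsubsection{Matching Lower Bound}
\begin{theorem}\label{thm:low}
Fix $\sigma_X^2,\sigma_W^2,\beta>0$, $0<\alpha<1$ and $0<\epsilon<\frac12$, and let $D=\beta M^{-\alpha}$. For every sufficiently large $M$ there is a source, depending on $M$, with variance $\sigma_X^2$ and a smooth bounded density, such that
\[
L(D)\ge\frac M{M-1}\LN(D)+\frac12\Big(\frac D{\sigma_W^2}\Big)^{1+\epsilon}.
\]
\end{theorem}

The proof is in the Appendix. The source is a slightly smoothed discrete Gaussian on a lattice with spacing of order $\sqrt{D/\log(1/D)}$. Cooperating encoders profit from the lattice twice. They remove the observation noise by rounding $Y$, which produces the factor $M/(M-1)$. They also align their reproduction points with the lattice, which produces the last term. Most of the proof shows that separate encoders cannot match these savings, whatever code they use.

\subsubsection{Distance to the Gaussian Loss}
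When $D$ is comparable to $\nu$, the factor $M/(M-1)$ contributes a term that does not vanish. The next theorem removes it.

\begin{theorem}\label{thm:unif}
For all $M\ge2$ and $\DN<D<\sigma_X^2$,
\begin{equation}\label{eq:const}
0\le L^*(D)-\LN(D)\le\frac12\log\Big(1+12\Big(1+\frac{\sigma_W^2}{M\sigma_X^2}\Big)^2\Big).
\end{equation}
For fixed $\sigma_X^2$ and $\sigma_W^2$, moreover, $L^*(D)-\LN(D)\to0$ as $\delta=D-\DN\downarrow0$, uniformly in $M\ge2$.
\end{theorem}

\begin{proof}
The lower bound holds because the Gaussian source is admissible. Put $G=I(Y;X_t)-\RR(D)$, $q_0=1/s-\nu$ and $a=P/(P+\nu)$. By \eqref{eq:bt},
\begin{equation}\label{eq:master}
L(D)-\LN(D)\le G-\frac{M-1}2\log\Pi,\qquad \Pi=\frac{1-\nu/t}{1-\nu s}=1+\frac\nu t\cdot\frac{q-q_0}{q_0}\ge1 .
\end{equation}
For $\hat X$ feasible in the definition of $\RR(D)$, let $d=\mmse(Y|\hat X)$. Write $aY-\hat X=(aY-V)+(V-\hat X)$. The triangle inequality and the orthogonality principle give
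\begin{equation}\label{eq:d}
a\sqrt d\le\sqrt{\DN-D_0}+\sqrt{D-D_0}.
\end{equation}
By \eqref{eq:mom}, $D-D_0=m(t)-m(\nu)\le3q$, so $d\le12q/a^2$. Now \eqref{eq:a} with $S=Y$ bounds $G$ by the right side of \eqref{eq:const}.

Suppose that $L(D)-\LN(D)\ge c>0$ along a sequence of sources and pairs $(M,D)$ with $\delta\to0$. As $G$ is bounded, \eqref{eq:master} forces $\Pi=1+O(1/M)$. Along a subsequence, one of three cases holds.

\emph{Case 1: $\nu/D\to0$.} Then $D\to0$ and $\LN(D)/(M-1)\to0$, contradicting Theorem~\ref{thm:up}.

\emph{Case 2: $M\to\infty$ and $D=O(\nu)$.} The first expression for $\Pi$ gives $t=O(\nu)$, and the second then gives $q/q_0\to1$. By \eqref{eq:mmse}, $t^2\tilde J(X_t)\le q-q_0=o(q)$, so $tJ(X_t)\to0$.

Let $p$ be the density of $X_t$. For each fixed $y$,
\[
\big\|\sqrt{p(\cdot+y\sqrt t)}-\sqrt p\,\big\|_2^2\le y^2tJ(X_t)/4\to0 .
\]
Consequently,
\[
e^{-y^2/2}\,\E\big[e^{y(X-X_t)/\sqrt t}\,\big|\,X_t\big]=\frac{p(X_t+y\sqrt t)}{p(X_t)}\to1\quad\text{in probability.}
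\]
So the conditional law of $(X-X_t)/\sqrt t$ tends in probability to $\mathcal N(0,1)$, together with its exponential moments.

For $r\in[\nu,t]$, observing $X_r$ is equivalent to observing $X_t$ and an independent Gaussian observation of $X/\sqrt t$ at the bounded signal-to-noise ratio $t/r-1$. Bayes' formula therefore gives $\Var(X|X_r)/r\to1$ in probability, for any choice of $r$ along the sequence. By \eqref{eq:mmse} and \eqref{eq:mom}, $m'\to1$ uniformly on $[\nu,t]$.

Thus $D-D_0\sim q$. Also $\delta\sim q_0\sim q$, so $\DN-D_0=o(q)$. Now \eqref{eq:d} gives $d\le(1+o(1))q$, and \eqref{eq:b} with $S=Y$ gives $G\le o(1)$. This contradicts \eqref{eq:master}.

\emph{Case 3: $M$ is constant.} Then $1-\nu s\to0$. Since $\Pi$ is bounded, $q\to0$, and so $\tilde J(X_t)\le q/t^2\to0$. By \eqref{eq:tal}, $X_t$ converges in law to $\mathcal N(0,P+\nu)$. Hence $X$ converges in law to $\mathcal N(0,P)$.

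By Bayes' formula, $v_r(y)=\Var(X|X_r=y)$ tends to $a\nu$, uniformly for bounded $y$ and $r\in[\nu,t]$. As in Case~2, this gives $D-D_0\sim a^2q$. Furthermore,
\[
v_\nu(y)=\frac1{2p_Y(y)^2}\iint(x-x')^2\phi_\nu(y-x)\phi_\nu(y-x')P_X(dx)P_X(dx')\ge e^{-C(1+y^2)}
\]
for a constant $C$, since $p_Y\le\phi_\nu(0)$ and the masses of $[-2,-1]$ and $[1,2]$ are eventually bounded below. The variables $Y^2$ are uniformly integrable, because $Y$ has the same second moment as its limit. Fatou's lemma gives $\liminf\E\log(v_\nu(Y)/\nu)\ge\log a$.

As in \cite{akg}, the map $y\mapsto\E[X|Y=y]$ has derivative $v_\nu(y)/\nu$. The Shannon lower bound for $V$ therefore reads
\[
\RR(D)\ge h(Y)+\E\log\frac{v_\nu(Y)}\nu-\frac12\log\big(2\pi e(D-D_0)\big).
\]
De Bruijn's identity gives $h(X_t)-h(Y)\le q/(2\nu)$. Hence
\[
G\le\frac q{2\nu}-\E\log\frac{v_\nu(Y)}\nu+\frac12\log\frac{D-D_0}q\le o(1),
\]
which again contradicts \eqref{eq:master}.
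\end{proof}

\subsection{Asymptotic Analysis of the Worst Case}\label{sec:asymp}
\begin{corollary}\label{cor}
Fix $\sigma_X^2$ and $\sigma_W^2$.
\begin{enumerate}
\item For fixed $D\in(0,\sigma_X^2)$ and $M\to\infty$, every limit point of $L^*(D)-\frac{\sigma_W^2}2\big(\frac1D-\frac1{\sigma_X^2}\big)$ lies in $[0,\varepsilon(D)]$.
\item For $D=\beta M^{-\alpha}$ with $0<\alpha<1$ and $M\to\infty$,
\[
L^*(D)=\frac M{M-1}\LN(D)+D^{1+o(1)}=\LN(D)+M^{-\min\{\alpha,1-\alpha\}+o(1)} .
\]
If $\frac12<\alpha<1$, then $L^*(D)-\LN(D)\sim\frac{\sigma_W^2}{2\beta}M^{\alpha-1}$. If $\alpha=1$ and $\beta>\sigma_W^2$, then $L^*(D)=\LN(D)+o(1)$.
\item For fixed $M\ge2$ and $D=\DN+\delta$ with $\delta\downarrow0$,
\[
L^*(D)=\frac{M-1}2\log\frac{M\sigma_W^2\sigma_X^4}{(M\sigma_X^2+\sigma_W^2)^2\,\delta}+o(1).
\]
\end{enumerate}
\end{corollary}
\begin{proof}
We have $F(s)-\LN(D)=-\frac12\log(1-\nu s)$, which is asymptotic to $\nu s/2$ when $\nu s\to0$. Theorems~\ref{thm:up} and~\ref{thm:low} then give the claims for fixed $D$ and for $\alpha<1$. The others follow from Theorem~\ref{thm:unif} and $1-\nu s=(P+\nu)\delta/(PD)$.
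\end{proof}

\subsection{Comparison with Earlier Bounds}\label{sec:comp}
Take a fixed non-Gaussian source and $D=\beta M^{-\alpha}$, $0<\alpha<1$. Since $N(V)\le N(Y)$ \cite{akg2}, the last two terms of \eqref{eq:akg} add up to at least $\frac12\log(P/N(X))>0$ in the limit. Theorem~\ref{thm:up} replaces them by $O(D\log\frac1D)$, uniformly over sources. At fixed parameters, \eqref{eq:akg} can still be the smaller bound for sources close to the Gaussian.

The source-independent bound of \cite{dg}, as quoted in \cite[Eq.~(36)]{akg}, exceeds $\LN(D)$ by at least $\frac12\log(2-D/P)$. The first entry of $\varepsilon(D)$ is a routine bound of the same type. The vanishing second entry is the new part.

For fixed $M$ and $\delta\downarrow0$, both that bound and \cite[Thm.~8]{akg} grow as $\frac M2\log\frac1\delta$. Corollary~\ref{cor} gives the exact worst-case coefficient $\frac{M-1}2$ and the constant term.

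Finally, \cite[Sec.~IV-C]{eg19} mentions that the Gaussian source maximizes the rate loss. Read as an exact statement at given variance and distortion, this is contradicted by Theorem~\ref{thm:low}. Theorem~\ref{thm:unif} shows that it holds up to $o(1)$ as $\delta\downarrow0$.

\section{Conclusion and Outlook}
We determined the worst-case rate loss up to a vanishing term whenever $D-\DN\to0$. For $D=\beta M^{-\alpha}$ with $0<\alpha<1$, we also found the exponent of its excess over the Gaussian loss. The exact worst case at fixed $D$ remains open, as does the decay rate of the excess when $\alpha=1$ or $M$ is fixed.

\appendix[Proof of Theorem~\ref{thm:low}]
The converse combines the sum-rate decomposition of \cite{oohama,wa} with a local form of the van Trees inequality \cite{vt}. Lemma~\ref{lem:shift} extends the bound of Fisher information by mutual information in \cite{bo} to nearby points and complex shifts. The use of Poisson summation for discrete Gaussians is standard; see, e.g., \cite{mr}.

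\subsection{The Source}
Scale so that $\sigma_W=1$, and put
\[
\ell=\log\frac1D,\qquad \vartheta=D^{1+\epsilon}=e^{-\omega^2D/2},\qquad \Delta=\frac{2\pi}\omega\asymp\sqrt{D/\ell},
\]
where the middle equation defines $\omega>0$. We write $\negl$ for a quantity that is $O(D^K)$ for every $K$. Since $M=D^{-O(1)}$, a sum of $M$ such terms is again negligible. All estimates are uniform in the code.

Define the $\Delta$-periodic function
\[
\psi(x)=\Delta\sum_{k\in\mathbb Z}\phi_{D^6}(x-k\Delta)=\sum_{k\in\mathbb Z}\psi_ke^{\im k\omega x},\qquad\psi_k=e^{-k^2\omega^2D^6/2}.
\]
Both $\sup\psi$ and $\sum_k|k|\psi_k$ are $D^{-O(1)}$. By the Fourier series,
\begin{equation}\label{eq:ripple}
(\psi*\phi_D)(x)=1+2\vartheta\cos\omega x+o(\vartheta).
\end{equation}
For $v\ge\sqrt D/2$, the function $\psi*\phi_v-1$ and its first two derivatives are negligible. So for bounded $v\ge\sqrt D/2$, the measure $\psi(x)\phi_v(x-\mu)\,dx$ has mass $1+\negl$ and second moment $v+\negl$ about $\mu$.

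Let $X$ have density proportional to $\psi\,\phi_{P'}$. Its mean is zero. By continuity, we can choose $P'=P+\negl$ so that its variance is exactly $P$.

\subsection{Cooperating Encoders}
\begin{lemma}\label{lem:remote}
$\RR(D)\le\frac12\log\frac PD-(2-o(1))\vartheta$.
\end{lemma}
\begin{proof}
Let $X^\circ$ be the point of $\Delta\mathbb Z$ nearest to $Y$, and let $W=Y-X$. Then
\[
|X-X^\circ|\le3\,\mathrm{dist}(X,\Delta\mathbb Z)+2|W|\,1\{|W|\ge\Delta/4\}.
\]
The first term has second moment $O(D^6)$. The second has negligible second moment, because $\alpha<1$ makes $M\Delta^2$ grow like a power of $M$, up to a logarithm. So $\E(X-X^\circ)^2=O(D^6)$.

Let $\Xi$ be independent and lattice valued, with mass function $\Delta\phi_\tau/\theta(\tau)$ on $\Delta\mathbb Z$, where $\theta(\tau)=\sum_ke^{-k^2\omega^2\tau/2}$. For $\tau=D(1+O(D))$, Poisson summation gives
\[
\log\theta(\tau)=(2+o(1))\vartheta,\qquad\Var(\Xi)=\tau(1+O(\ell\vartheta)).
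\]
As $\ell\vartheta=o(D)$, we can choose such a $\tau$ with $\Var(\Xi)=t_1:=(1-D^2)/s$. The estimate $\frac P{P+t_1}(X^\circ+\Xi)$ has root-mean-square error at most
\[
\sqrt{m_{\mathcal N}(t_1)}+O(D^3)=\sqrt D\,\big(1-(\tfrac12+o(1))D^2\big)\le\sqrt D .
\]
Its rate is $H(X^\circ+\Xi)-H(\Xi)$. Using $\log x\le x-1$,
\[
H(\Xi)=\log\theta(\tau)+\frac12\log\frac{2\pi\tau}{\Delta^2}+\frac{t_1}{2\tau}\ge\log\theta(\tau)+\frac12\log\frac{2\pi e\,t_1}{\Delta^2}.
\]
Bounding entropy by cross entropy with a discrete Gaussian gives
\[
H(X^\circ+\Xi)\le\frac12\log\frac{2\pi e(P+t_1)}{\Delta^2}+O(D^3).
\]
The claim follows from $(P+t_1)/t_1=(P/D)(1+O(D^2))$ and $D^2=o(\vartheta)$.
\end{proof}

\subsection{Scalar Codes}
A \emph{scalar code} consists of independent channels from the $Y_i$ to finite-valued $C_i$, and an estimate $\hat X=\hat x(C_1,\dots,C_M)$ with $|\hat X|\le M$. After unused outputs are discarded, $p_i(c|x)=\Pr(C_i=c|X=x)$ is positive on $\mathbb R$ and extends to an entire function of $x$.

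Write $\E_x$ for expectation given $X=x$. For $\zeta\in\mathbb C$ define
\[
S_i=\partial_x\log p_i(C_i|x)=\E_x[W_i|C_i],\qquad
\Lambda_i=\frac{p_i(C_i|x+\zeta)}{p_i(C_i|x)}=\E_x\big[e^{\zeta W_i-\zeta^2/2}\big|C_i\big].
\]
Given $X=x$, these pairs are independent across $i$, with $\E_xS_i=0$ and $\E_x\Lambda_i=1$. Put
\[
S=\sum_iS_i,\qquad\Lambda=\prod_i\Lambda_i,\qquad\mathcal I(x)=\E_xS^2,\qquad r(x)=\sum_iI(Y_i;C_i|X=x).
\]
Maximum entropy gives $I(Y_i;C_i|X=x)\ge-\frac12\log(1-\E_xS_i^2)$, so $r\ge F(\mathcal I)$ by Jensen's inequality. Define
\[
\mathcal J(x)=s+\frac{r(x)-F(s)}{F'(s)} .
\]
Since $F$ is convex, $F(0)=0$ and $F'(s)\to\frac12$, we have
\begin{equation}\label{eq:J}
\mathcal J\ge\mathcal I,\qquad 2r\le(1+o(1))\mathcal J .
\end{equation}

\begin{lemma}\label{lem:shift}
If $|x-x_0|\le\ell^{-2}$ and $|\zeta|\le\ell^{-2}$, then
\[
\mathcal I(x)\le(2+o(1))r(x_0)+\negl,\qquad\sum_i\E_x|\Lambda_i-1|^2\le(2+o(1))|\zeta|^2r(x_0)+\negl .
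\]
\end{lemma}
\begin{proof}
Condition on $X=x$, and let $\Omega=\{|W_i|\le\ell\}$. Given $\Omega$, the density of $Y_i$ is at most $(1+o(1))\phi_1(y-x_0)$. Mutual information equals $\min_Q\E\,\KL(P_{C_i|Y_i}\|Q)$, and the integrand is nonnegative. Hence
\[
I(Y_i;C_i|X=x,\Omega)\le(1+o(1))\,I(Y_i;C_i|X=x_0).
\]
Let $\mu_c$ be the law of $W_i$ given $\Omega$ and $C_i=c$. The average of $\KL(\mu_c\|\gamma)$ over $c$, given $\Omega$, is the left side above plus $\log(1/\Pr(\Omega))=\negl$.

Let $g(w)$ be either $w$ or $e^{\zeta w-\zeta^2/2}-1$. On $[-\ell,\ell]$ it has Lipschitz constant $K=1$ or $K=(1+o(1))|\zeta|$, respectively. Its extension by constants outside this interval has negligible Gaussian mean. By Talagrand's inequality in \eqref{eq:tal},
\[
\Big|\int g\,d\mu_c\Big|^2\le(2+o(1))K^2\,\KL(\mu_c\|\gamma)+\negl .
\]
Revealing $1_\Omega$ can only increase the second moment of $\E_x[g(W_i)|C_i]$, and $\Omega^c$ contributes a negligible amount. Average over $c$ and sum over $i$.
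\end{proof}

\begin{lemma}\label{lem:key}
Every scalar code satisfies, with $\xi=\hat X-X$,
\[
\E\,r(X)+F'(s)\frac{\E\xi^2-D}{D^2}\ge F(s)+2\vartheta\,\E\cos\omega\hat X-(1+o(1))\vartheta .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: localization.} Let $U=X+D^{1/4}Z$, and write $\av\cdot$ for expectation given $U=u$. The posterior density of $X$ is $(1+\negl)\psi(x)\phi_v(x-\mu)$, where
\[
v=\frac{\sqrt D\,P'}{P'+\sqrt D},\qquad\mu=\frac{uP'}{P'+\sqrt D}.
\]
Put
\[
\rho(x)=-\frac x{P'},\qquad\rho_u(x)=-\frac{x-\mu}v=\rho(x)+\frac{u-x}{\sqrt D},\qquad B(x)=\E_x\xi,\qquad T=S+\rho-\frac\xi D .
\]
Define the following functions of $u$:
\begin{gather*}
A=D\av{\mathcal J},\qquad\Gamma=D\av{T^2+\mathcal J-\mathcal I}\ge0,\qquad\Theta=\av{B'+\rho_uB},\\
Q=D\av{\mathcal J+\xi^2/D^2+\rho^2}+2\av{\xi(u-X)}/\sqrt D .
\end{gather*}
Expanding $\E_xT^2$ and using $\E_x[S\xi]=1+B'(x)$ gives the identity below. Completing the square in $\xi$ gives the inequality:
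\begin{equation}\label{eq:Q}
Q=2+\Gamma+2\Theta,\qquad Q\ge A-\av{(u-X)^2}.
\end{equation}
Since $U-X$ is independent of $\xi$, and $\E\rho^2=1/P+\negl$,
\[
\frac{F'(s)}D\big(\E\,Q(U)-2\big)=\E\,r(X)-F(s)+F'(s)\frac{\E\xi^2-D}{D^2}+\negl .
\]
The event $|U|>\ell$ has negligible probability. By the inequality in \eqref{eq:Q} and Cauchy--Schwarz, its contribution is at least $-\negl$. It thus suffices to prove, for $|u|\le\ell$, that
\begin{equation}\label{eq:goal}
\frac{F'(s)}D(Q-2)\ge2\vartheta\av{\cos\omega\hat X}-\vartheta .
\end{equation}
For such $u$ we have $\av{(u-X)^2}=O(\sqrt D)$. If $A>5$, then $Q\ge4$ and \eqref{eq:goal} holds. Assume from now on that $A\le5$.

The window $\mathcal W=\{x:|x-\mu|\le\ell^{-2}/2\}$ has posterior mass $1-\negl$. So it contains a point $x_0$ with $D\mathcal J(x_0)\le A+o(1)$. By \eqref{eq:J} and Lemma~\ref{lem:shift}, for all $x\in\mathcal W$ and $|\zeta|\le\ell^{-2}$,
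\begin{equation}\label{eq:win}
D\,\mathcal I(x)\le A+o(1),\qquad\sum_i\E_x|\Lambda_i-1|^2\le(A+o(1))\frac{|\zeta|^2}D+\negl .
\end{equation}

\emph{Step 2: the lattice barely affects integration by parts.} We claim that, for $\max\{1,A\}\le A'\le5$,
\begin{equation}\label{eq:theta}
|\Theta|\le D^{-o(1)}\big(\vartheta^{2/A'}+\vartheta^{1/A'}\sqrt\Gamma\big).
\end{equation}
The function $\Phi(x)=B(x)\phi_v(x-\mu)$ is entire, and
\[
\Theta=(1+\negl)\int\psi\,\Phi'\,dx=(1+\negl)\sum_{k\ne0}(-\im k\omega)\psi_k\int\Phi(x)e^{\im k\omega x}dx .
\]
By conjugate symmetry it suffices to treat $k>0$. Let $\mathcal W'$ be the middle half of $\mathcal W$. Raise the part of the contour over $\mathcal W'$ to height $b=\omega D/A'=O(\sqrt{D\ell})$. To control $B$ there, we use
\begin{equation}\label{eq:Bz}
B(x+\zeta)=\E_x[\xi\Lambda]-\zeta,\qquad\E_x|\Lambda|^2\le\exp\sum_i\E_x|\Lambda_i-1|^2 .
\end{equation}
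On the two vertical sides, \eqref{eq:win} and \eqref{eq:Bz} give $|B|\le D^{-O(1)}$. On the real axis, $|B(x)|\le M+|x|$. The Gaussian factor therefore makes the vertical sides and the real tails negligible, uniformly in $k$. Since $e^{-\omega b}=\vartheta^{2/A'}\to0$, summing over $k$ gives
\begin{equation}\label{eq:shift}
|\Theta|\le O(\omega)\,\vartheta^{2/A'}\int_{\mathcal W'}|B(x+\im b)|\,\phi_v(x-\mu)\,dx+\negl .
\end{equation}
Here we also used $|\phi_v(y+\im b)|=e^{b^2/(2v)}\phi_v(y)$ and $b^2/v\to0$.

For $x\in\mathcal W'$ and $|x'-x|\le\Delta/2$, apply \eqref{eq:Bz} at $x'$ with $\zeta=x-x'+\im b$. Substituting $\xi=D(S+\rho-T)$ and using independence,
\[
B(x+\im b)=D\sum_i\E_{x'}[S_i(\Lambda_i-1)]+D\rho(x')-\zeta-D\,\E_{x'}[T\Lambda].
\]
By \eqref{eq:win} and Cauchy--Schwarz, the first three terms are $O(\sqrt{D\ell})$. Also $\E_{x'}|\Lambda|^2\le D^{-o(1)}\vartheta^{-2/A'}$, because $|\zeta|^2\le b^2+\Delta^2$. Hence
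\[
|B(x+\im b)|\le O(\sqrt{D\ell})+D^{1-o(1)}\vartheta^{-1/A'}\sqrt{\E_{x'}T^2}.
\]
Average this over $|x'-x|\le\Delta/2$ with the probability density $\psi(x')/\Delta$. Since $\Delta/v\to0$, we have $\phi_v(x-\mu)\le2\phi_v(x'-\mu)$ on this range. The integral in \eqref{eq:shift} is therefore at most
\[
O(\sqrt{D\ell})+D^{-o(1)}\vartheta^{-1/A'}\sqrt{D\Gamma}.
\]
As $\omega\sqrt D=O(\sqrt\ell)$, this proves \eqref{eq:theta}.

\emph{Step 3: reduction to $A$ near one.} Fix $0<\eta<1/40$ so small that
\begin{equation}\label{eq:eta}
(1+\epsilon)\Big(\frac2{1+4\eta}-1\Big)>1 .
\end{equation}
With $A'=5$, \eqref{eq:theta} gives $|\Theta|\le o(1)(1+\sqrt\Gamma)$. If $\Gamma\ge\eta^2$, then $Q-2\ge\eta^2/2$ by \eqref{eq:Q}, and \eqref{eq:goal} holds.

So assume $\Gamma<\eta^2$. Then $\Theta=o(1)$ and $\av{\xi^2}=D^2\av{(S+\rho-T)^2}=O(D)$. Since $\av{\rho_u^2}=O(D^{-1/2})$, we get $\av{\rho_uB}=o(1)$, and hence $\av{B'}=o(1)$. Now
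\[
\big|D\av{\mathcal I}-1-\av{B'}\big|=D|\av{ST}|\le\sqrt{A\Gamma}\le\sqrt5\,\eta .
\]
Thus $|D\av{\mathcal I}-1|\le3\eta$, and $A\le D\av{\mathcal I}+\Gamma\le1+4\eta$.

Apply \eqref{eq:theta} again, with $A'=1+4\eta$. It gives $2|\Theta|\le\Gamma/2+D^{-o(1)}\vartheta^{2/A'}$. By \eqref{eq:eta}, the last term is $o(D\vartheta)$. Therefore
\begin{equation}\label{eq:surplus}
\frac{F'(s)}D(Q-2)\ge\frac\Gamma{4D}-o(\vartheta).
\end{equation}

\emph{Step 4: the estimate is not aligned with the lattice.} We have $D\mathcal I\le1+5\eta$ on $\mathcal W$, $\mathcal I\le M$ everywhere, and $D\av{\mathcal I}\ge1-3\eta$. It follows that the event $D\mathcal I(X)<\frac12$ has posterior probability at most $17\eta$.

By Jensen's inequality, $\E_xe^{\lambda S_i}\le e^{\lambda^2/2}$ for real $\lambda$. So $\E_x[S_i^21\{|S_i|>\ell\}]$ is negligible. Let $y=\omega D$, and note that $y\ell\to0$. Taylor's formula gives
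\[
|\E_xe^{\im yS_i}|\le1-\tfrac13y^2\,\E_xS_i^2+\negl .
\]
Taking the product over $i$, we get $|\E_xe^{\im yS}|\le e^{-\omega^2D/6+o(1)}=o(1)$ whenever $D\mathcal I(x)\ge\frac12$. Since $\hat X=X+D\rho(X)+DS-DT$,
\[
\av{\cos\omega\hat X}\le17\eta+o(1)+\omega\sqrt{D\Gamma}.
\]
Finally,
\[
2\vartheta\omega\sqrt{D\Gamma}\le\frac\Gamma{4D}+4\vartheta^2\omega^2D^2=\frac\Gamma{4D}+o(\vartheta).
\]
Together with \eqref{eq:surplus} and $34\eta<1$, this proves \eqref{eq:goal}.
\end{proof}

\subsection{Separate Encoders}
Consider any CEO code of block length $n$ and sum rate $R$, with messages $C=(C_1,\dots,C_M)$ and distortion at most $D+D^5$. Clip each $\hat X_j$ to $[-M,M]$. This adds a negligible amount to the distortion, because the density of $X$ is at most $D^{-O(1)}\phi_{P'}$.

The messages are independent given $X^n$, and the source and noise samples are i.i.d. Hence
\begin{equation}\label{eq:block}
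nR\ge I(X^n;C)+\sum_iH(C_i|X^n)\ge\sum_{j=1}^n\Big[I(X_j;\hat X_j)+\sum_iI(Y_{ij};C_i|X^n)\Big].
\end{equation}
Fix $j$ and the values of all source samples other than $X_j$. The channels from $Y_{ij}$ to $C_i$ are then independent, since each is randomized only by its own agent's remaining noise samples. With $\hat X_j$ they form a scalar code. Apply Lemma~\ref{lem:key} and average over the fixed samples. With $\xi_j=\hat X_j-X_j$,
\[
\sum_iI(Y_{ij};C_i|X^n)\ge F(s)+2\vartheta\,\E\cos\omega\hat X_j-(1+o(1))\vartheta-F'(s)\frac{\E\xi_j^2-D}{D^2}.
\]
Next, $\psi(x)\phi_D(x-y)/(\psi*\phi_D)(y)$ is a probability density in $x$ for every $y$. The variational bound on mutual information and \eqref{eq:ripple} give
\begin{align*}
I(X_j;\hat X_j)&\ge\E\log\frac{\phi_D(\xi_j)}{\phi_{P'}(X_j)\,(\psi*\phi_D)(\hat X_j)}-\negl\\
&\ge\frac12\log\frac PD-\frac{\E\xi_j^2-D}{2D}-2\vartheta\,\E\cos\omega\hat X_j-o(\vartheta).
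\end{align*}
The cosine terms cancel in \eqref{eq:block}. After averaging over $j$, the distortion terms cost at most $O(D^3)$. Thus
\[
\RC(D)\ge\frac12\log\frac PD+F(s)-(1+o(1))\vartheta .
\]
Subtracting the bound of Lemma~\ref{lem:remote} gives $L(D)\ge F(s)+(1-o(1))\vartheta$, which proves Theorem~\ref{thm:low}. \hfill$\square$

\end{document}
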